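# Tight Bounds for Sending a Message with Unknown Oblivious Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Alice holds an $L$-bit message for Bob, who does not know $L$. They share a two-way binary channel, on which an adversary that cannot see the transmitted bits flips up to $T$ of them. Neither player knows $T$. Aggarwal, Dani, Hayes and Saia solved this problem with error probability $\delta$ at cost $L+O(T+\min(T+1,L/\log L)\log(L/\delta))$, and asked for matching upper and lower bounds.

We give a polynomial-time algorithm that succeeds on an event of probability at least $1-\delta$. Conditioned on that event, its expected number of channel steps is at most
$$L+T\log_2(1+L/T)+O\big(T+\log(L/\delta)\big).$$
We also prove a lower bound on channel steps with the same first two terms and a third term of the same order. It holds for every $T$, every $\delta\le1/32$, and every $L$ outside a set of density zero.

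## 1 Introduction

How much does each flipped bit cost, when nobody knows how many bits will be flipped? Aggarwal, Dani, Hayes and Saia [1] studied this question for a message whose length $L$ is unknown to the receiver, and an adversary that makes $T$ flips without seeing the players' random bits. Their algorithm has error probability $\delta$ and expected cost
$$L+O\left(T+\min\left(T+1,\frac{L}{\log L}\right)\log\frac L\delta\right). \tag{1.1}$$
Their first open problem is to find the optimal cost, in particular for intermediate values of $T$.

We solve this problem, with cost measured in channel steps. Logarithms are to base 2. Put
$$\phi(n,t)=t\log(1+n/t),\qquad \phi(n,0)=0.$$
Let $N$ be the number of channel steps until both players have terminated. The *excess* of an execution is $\max\{0,\,N-L-\phi(L,T)\}$.

**Theorem 1.1.** *For every $\delta\in(0,1/2]$ there is an algorithm, in which neither player knows $T$ and Bob does not know $L$, with the following guarantee in the model of Section 1.2. For every message of length $L\ge1$ and every adversary making at most $T$ flips, there is an event $G$ of probability at least $1-\delta$ on which both players terminate and Bob outputs the message. Conditioned on $G$, the expected excess is $O(T+\log(L/\delta))$. In particular,*
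$$\mathbb E[N\mid G]\le L+T\log(1+L/T)+O\big(T+\log(L/\delta)\big).$$
*Conditioned on $G$, the expected computation time is polynomial in $L$, $T$ and $\log(1/\delta)$.*

On $G$ at most one player sends in each step, so the theorem also bounds the number of bits sent. The analyses in [1, 6] likewise bound the cost of successful executions only.

**Theorem 1.2.** *Let $\delta\le1/32$, and fix any algorithm whose error probability is at most $\delta$ for all messages and all finite $T$. There is a set of exceptional lengths, containing fewer than $\sqrt n$ of the numbers $1,\dots,n$ for each $n$, such that the following holds. For every other $L$ and every $T\ge0$, some message of length $L$ and some adversary making at most $T$ flips force*
$$N> L+\phi(L,T)+\tfrac14\big(T+\log(L/\delta)\big)$$
*with probability at least $1-2\sqrt\delta$. If $L$ is exceptional, or is known to Bob, the same holds with $\log(1/\delta)$ in place of $\log(L/\delta)$.*

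Since $1-2\sqrt\delta-\delta>1/2$, the lower bound survives conditioning on success. For $\delta\le 1/32$ and non-exceptional lengths, the optimal expected excess is therefore $\Theta(T+\log(L/\delta))$.

Our overhead never has larger order than that in (1.1), and it is often much smaller.

- The cost is $L+o(L)$ whenever $T$ and $\log(1/\delta)$ are both $o(L)$. The overhead in (1.1) is already linear in $L$ when $T=L/\log L$, or when $T=\log(1/\delta)=\sqrt L$.
- If $\delta=L^{-c}$ for a constant $c>0$, and $T\to\infty$ with $T=o(L)$, the cost is $L+(1+o(1))\,T\log(L/T)$. The constant 1 cannot be lowered.

The sharp bound of Theorem 1.1 is a bound in expectation. If we give up the constant in front of $\phi$, and let Bob search exhaustively, we get a bound with high probability.

**Theorem 1.3.** *In the setting of Theorem 1.1, with unbounded local computation, there is an algorithm that, with probability at least $1-\delta$, succeeds within $L+O(\phi(L,T)+T+\log(L/\delta))$ steps.*

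### 1.1 Related Work

**Unknown amounts of noise.** The model is due to Dani, Hayes, Movahedi, Saia and Young [6]. They simulate any protocol of known length $L$ at cost $L+O(\sqrt{L(T+1)\log L}+T)$ with polynomially small error. They also show that the channel must be hidden from the adversary. Fargion, Gelles and Gupta [10] simulate such protocols at cost $O(L+T)$ with error $2^{-\Omega(L)}$. For message transmission, that bound is the case $\delta=2^{-L}$ of Theorem 1.1. None of the bounds in [1, 6, 10] gives $L+o(L)$ once $T\ge L/\log L$.

From [1, 6] we take packets of growing length protected by algebraic manipulation detection (AMD) codes [5], and the use of silence to signal termination. Our retransmission rule is the alternating bit protocol [2], which Gelles and Iyer [12] use against an unknown number of erasures.

**Known noise, or noiseless feedback.** For a known rate of oblivious noise, Guruswami and Smith [14] construct efficient codes that reach capacity. Haeupler and Velingker [15] treat interactive protocols with long messages. With noiseless feedback, one can reach the empirical capacity of an unknown noise sequence [9, 20]. In our problem the amount of noise is unknown and the feedback is also under attack.

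Sending a correction unprotected, and then correcting it in turn, is an old idea in feedback coding [18]. Our lower bound combines Berlekamp's volume argument [4] with a comparison to a useless channel, in the spirit of [19].

**Reconciliation.** We need a subroutine that reconciles two nearby strings. Over a noiseless channel, given a bound on their distance, Smith [22] does this efficiently at the optimal rate for a constant fraction of errors. Liu, Xu, Yang and Zhou [17] come within $O(d)$ bits of optimal for sets with a given difference bound $d$. We must handle an unknown distance, pay for all random seeds, and use only a constant number of transmissions, so we analyse a version suited to these needs.

Its ingredients are known. Scrambling with limited independence comes from [22]. Buckets, parity vectors and sums within bins come from the parity bitmap sketch of Gong et al. [13]. Estimation by geometric sampling follows [8, 11], and reconciliation by power sums follows [7]. Our contribution is to obtain the sharp cost when every message, including every acknowledgment, crosses the noisy channel, and to prove the matching lower bound.

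### 1.2 Formal Model

We use the model of [1].

*Initial state.* Alice has $M\in\{0,1\}^L$. Both players know $\delta$ and have private random bits. They share no key.

*Channel steps.* Time is synchronous. In each step, a player who has not terminated either sends one bit or listens. If exactly one player sends, a listener receives that bit, unless the adversary spends a flip to invert it.

*Silence.* A step in which nobody sends is silent. The adversary chooses for free the value heard at the start of each maximal run of silent steps. Every change of value within the run costs one flip.

*The adversary.* The adversary knows $M$ and the algorithm, and spends at most $T$ flips. It sees neither the players' random bits nor the values they send. In our upper bounds it may also see who is sending in the current and earlier steps. In our lower bound it fixes all its actions in advance.

*Cost.* The number $N$ includes silent steps. This makes the upper bounds stronger. The lower bound relies on it, since otherwise the starting time of a transmission would carry information for free.

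### 1.3 Paper Organization

Section 2 describes the algorithm. Section 3 analyses it and proves Theorems 1.1 and 1.3. Section 4 proves Theorem 1.2, and Section 5 lists open problems.

## 2 The Algorithm

Alice first sends $M$ with no redundancy. The players then reconcile Bob's copy with hers. If there are $t$ errors, this takes about $\phi(L,t)$ bits of corrections, and we cannot afford to protect these with a code of constant rate. So Alice sends the corrections with no redundancy too, and the players reconcile once more. Protecting the second set of corrections turns out to be cheap enough.

### 2.1 Notation

Write $z^+=\max(z,0)$ and $V(n,t)=\sum_{i\le t}\binom ni$. All hidden constants are absolute. From $\log(1+z)\le2z$ and $V(n,t)\le\binom{n+t}t\le(e(1+n/t))^t$ we get
$$\phi(n,t)\le2n,\qquad \log V(n,t)\le\phi(n,t)+2t. \tag{2.1}$$
For every $z>0$ we have $1+n/t\le(1+z)(1+n/(zt))$, and hence
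$$\phi(n,t)\le t\log(1+z)+2n/z. \tag{2.2}$$
Binary fields can be constructed deterministically in polynomial time [21].

*Fingerprints.* An *$r$-bit fingerprint* is a random function $h:\{0,1\}^n\to\{0,1\}^r$, described by a seed of $O(r+\log n)$ bits, such that
$$\Pr[h(x)=h(x')]\le2^{1-r}\quad\text{for }x\ne x'.$$
A standard construction reads $x$ as a polynomial of degree less than $n$. It draws $\alpha,\beta\in GF(2^{r+\lceil\log n\rceil})$ and outputs the first $r$ bits of $\beta x(\alpha)$. The evaluation and the truncation each cause a collision with probability at most $2^{-r}$.

*Limited independence.* The values of a random polynomial of degree less than $d$ over a binary field are uniform and $d$-wise independent. Truncation gives such values in any smaller range whose size is a power of two.

**Theorem 2.1 ([3]).** *Let $d\ge4$ be even, and let $X$ be a sum of $d$-wise independent indicator variables, with mean $\mu$. For $A>0$, $\Pr[|X-\mu|\ge A]\le8\big((d\mu+d^2)/A^2\big)^{d/2}$.*

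We use $d=256$, which gives
$$\Pr\big[|X-\mu|\ge\nu^{3/4}\big]=O(\nu^{-64})\quad\text{for }\nu\ge\max(\mu,1). \tag{2.3}$$

*Codes.* We use two classical results.

**Theorem 2.2 (BCH decoding; see [7]).** *A set $D$ of at most $s$ nonzero elements of $GF(2^\ell)$ can be recovered in time polynomial in $s$ and $\ell$ from the sums $\sum_{a\in D}a^u$, $1\le u\le2s$.*

**Theorem 2.3 ([16], after padding).** *There are an integer $C\ge10$ and a constant $\gamma>0$ such that, for every $\kappa\ge1$, some binary linear code of dimension $5\kappa$ and length $C\kappa$ corrects $\gamma C\kappa$ errors. Construction, encoding and decoding take polynomial time.*

*Packets.* As in [1, 6], we compose this code with an AMD code from [5].

**Lemma 2.4.** *Let $b=C\kappa$. There are a randomized encoder $\mathrm{Enc}:\{0,1\}^{3\kappa}\to\{0,1\}^b$ and a decoder $\mathrm{Dec}$, which may return $\bot$, such that for all fixed $v$ and $e$:*

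1. *if $e$ has weight at most $\gamma b$, then $\mathrm{Dec}(\mathrm{Enc}(v)\oplus e)=v$;*
2. *$\Pr[\mathrm{Dec}(\mathrm{Enc}(v)\oplus e)\notin\{v,\bot\}]\le4\cdot2^{-\kappa}$;*
3. *a uniformly random word decodes to something other than $\bot$ with probability at most $2^{-\kappa}$.*

*Proof.* Read $v$ as $(v_1,v_2,v_3)\in GF(2^\kappa)^3$, and let $f(v,\rho)=\rho^5+v_3\rho^3+v_2\rho^2+v_1\rho$. The encoder draws $\rho$ uniformly and applies the code of Theorem 2.3 to $(v,\rho,f(v,\rho))$. The decoder finds the codeword within distance $\gamma b$ and checks its last field against $f$. It returns $\bot$ if either step fails. This gives (1).

By linearity, a fixed $e$ either always makes the first step fail, or adds a fixed offset $(v',\rho',f')$ to the triple. If $v'\ne0$, the check passes only when
$$f(v+v',\rho+\rho')-f(v,\rho)-f'=0.$$
The left side is a polynomial in $\rho$ of degree at most 4. If $\rho'\ne0$, its coefficient of $\rho^4$ is $\rho'$. If $\rho'=0$, the entries of $v'$ are among its coefficients. So it is nonzero, which gives (2).

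For a uniform word on which the first step succeeds, the decoded triple is uniform. This gives (3). ∎

*Quiet words.* A $b$-bit word is *quiet* if it has fewer than $(b-1)/4$ alternations. By Hoeffding's inequality, a uniform word of length $b=C\kappa$ is quiet with probability at most $e^{-(b-1)/8}\le2^{-\kappa}$.

### 2.2 Algorithm Overview

Time is divided into rounds on a schedule that depends only on $\delta$. Round $j$ has three *slots* of $b_j$ steps each, where
$$\kappa_j=\lceil\log(40j^2/\delta)\rceil,\qquad b_j=C\kappa_j.$$
Note that $b_j\le b_{j+1}\le2b_j$. A packet in round $j$ holds a $\kappa_j$-bit nonce, a sequence bit, and a payload of at most $\kappa_j$ bits. It is padded unambiguously to $3\kappa_j$ bits and encoded by Lemma 2.4.

Bob sends only in reply to a valid packet. Alice may therefore fill whole rounds with data without warning him, provided the data looks like neither a packet nor silence. She ensures this with a short random mask. Afterwards she tells him where the data was and how it was masked. In particular, the players never have to agree on $L$ in advance.

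**Algorithm 1: Alice's use of the channel.** Her sequence bit $\beta$ starts at 0, and $j$ denotes the current round.

*Exchange(req):*

1. Invert $\beta$.
2. Draw a fresh nonce $z$, and send $\mathrm{Enc}(z,\beta,\mathit{req})$ in slot 1.
3. Listen in slot 2, and send fresh random bits in slot 3.
4. If slot 2 decoded to a packet with nonce $z$, return its payload. Otherwise repeat from line 2 in the next round.

*Raw($x$):*

1. Let $j,\dots,j'$ be the shortest block of rounds containing at least $|x|$ steps. Pad $x$ with zeros to fill it.
2. Draw one uniform mask $p\in\{0,1\}^{3b_{j'}}$.
3. In each round $i$ of the block, send the next $3b_i$ bits of $x$, XORed with the first $3b_i$ bits of $p$.
4. Send $(j,|x|,p)$ by *Stream*, defined below. Bob unmasks what he heard and obtains a noisy copy of $x$.

**Algorithm 2: Bob's round $j$.** His sequence bit $\beta'$ starts at 0. He stores everything he hears.

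1. Listen in slot 1 and decode.
2. If the result is $\bot$, listen in slot 2. If it is $(z,\beta,\mathit{req})$, do the following.
   - If $\beta\ne\beta'$ and his output is not yet fixed, set $\beta'=\beta$, process $\mathit{req}$, and compute a new answer $\mathit{ans}$.
   - Send $\mathrm{Enc}(z,\beta,\mathit{ans})$ in slot 2, using the most recent answer.
3. Listen in slot 3. If the word is quiet, terminate.

Two further operations are built from exchanges. Messages are made self-delimiting, at a constant factor in length.

- *Stream.* Alice has a sequence of items, possibly just one. She sends their concatenation in requests of $\kappa_j$ bits, where $j$ is the round in which the exchange begins. Bob examines the items in order and answers "more" or "stop". He discards everything after the item at which he stops.
- *Fetch.* Bob has a message. Alice makes empty requests, and each new answer in a round $j$ holds the next $\kappa_j$ bits of it.

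We call the items up to the stopping point, and the fetched messages, *protected*.

Section 2.3 describes a procedure *Reconcile*, which turns Bob's noisy copy of $x$ into $x$. It uses a constant number of Stream and Fetch operations, and at most two further messages from Alice, called *bulk messages*. Both players know the lengths of the bulk messages, and they skip empty ones.

**Algorithm 3: The complete algorithm.**

- $\mathrm{Send}_0(x)$ sends $x$ by Stream.
- For $d=1,2$, $\mathrm{Send}_d(x)$ performs Raw($x$) and then Reconcile. It delivers the bulk messages by $\mathrm{Send}_{d-1}$.
- The players run $\mathrm{Send}_2(M)$. Bob fixes its result as his output. Alice terminates when her last exchange returns.

### 2.3 Reconciliation

Alice has $x\in\{0,1\}^n$ and Bob has $y\in\{0,1\}^n$. The positions where they differ are the *errors*, and $t$ is their unknown number. Let $\ell=\lceil\log(n+1)\rceil$. Let $g$ be the largest power of 16 with $g^{16}\le\ell$, so that $g=\Theta(\ell^{1/16})$.

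There are three phases. If $g<256$, then $\ell=O(1)$ and the players skip the first two. Alice draws all seeds afresh and sends them protected.

**Estimate.** Let $I\le\ell$ be least with $g^I\ge n$. Alice streams independent items $i=0,\dots,I$. Item $i$ specifies a set $S_i$ that contains each position with probability $g^{-i}$, 256-wise independently. It also contains 16 independent trials.

A trial uses two independent $(8\log g)$-bit fingerprints. The first is applied to positions and divides $S_i$ into $g^8$ cells. For each cell, Alice applies the second to $x$ with all positions outside the cell set to zero, and includes the value. The *score* of the trial is the number of cells for which Bob gets a different value from $y$. An item has $O(\ell+g^8\log g)=O(\ell)$ bits.

Let $Z_i$ be the largest score in item $i$. Bob stops at the first $i$ with $Z_i<g^2$, or at $i=I$. Alice then fetches
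$$\tau=\min\big\{n,\ \lfloor g^iZ_i/(1-\epsilon)\rfloor\big\},\qquad\text{where }\epsilon=2g^{-1/4}\le\tfrac12.$$

**Locate.** Let $B$ be the largest power of two with $B\le1+\tau/g$, and put
$$\nu=\frac{\tau+g}B\in[g,2g),\qquad w=\lfloor\nu+\nu^{3/4}\rfloor,\qquad m=\frac{2^\ell}B.$$
Let $K=g^{32}$ if $m\ge g^{64}$, and let $K=m$ otherwise. Put $q=m/K$. Then $K\le\ell^4$, and either $q=1$ or $q\ge K\ge w$.

Pad the strings with zeros to length $2^\ell\le2n$, and write them as arrays with $m$ rows and $B$ columns. Shift the rows cyclically by uniform, 256-wise independent amounts. The columns are now called *buckets*.

Index the rows by $GF(m)$, and draw a uniform nonzero $\alpha\in GF(m)$. In each bucket, the entry in row $a$ has address $\alpha a$. The first $\log K$ bits of the address name its *bin*, and the other $\log q$ bits are its *offset*. The *parity vector* of a bucket lists the parities of its $K$ bins.

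1. Alice draws an $r$-bit fingerprint $h$, with $r=\lceil\log(\ell\,V(K,w))\rceil$, and sends all the seeds. Her first bulk message lists the values of $h$ on her $B$ parity vectors.
2. For each bucket, Bob searches for a set of at most $w$ bins such that inverting their parities gives Alice's value of $h$. He *marks* the bins of the first such set, if there is one. If $q=1$, he flips the marked positions and the phase ends.
3. Otherwise, Alice fetches the number $c$ of marked bins of every bucket, in one message. Fix distinct $\theta_1,\dots,\theta_K\in GF(q)$. Let $\sigma_v(x)\in GF(q)$ be the sum of the offsets at which $x$ has a one in bin $v$. Her second bulk message lists, for each bucket,
$$\sum_{v=1}^K\theta_v^{\,u}\,\sigma_v(x),\qquad 0\le u<c.$$
4. Bob subtracts the same sums for $y$. He solves the resulting Vandermonde system for the differences $\sigma_v(x)-\sigma_v(y)$ in the marked bins, taking the other differences to be zero. In each marked bin he flips the position whose offset he has found.

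The shifts are then undone and the padding is removed.

**Finish.** Identify positions with distinct nonzero elements of $GF(2^\ell)$. Let $k=\ell+\lceil\log(1/\delta)\rceil+5$ and $s_i=2^i\lceil k/\ell\rceil$. Alice streams items $i=0,1,\dots$. Item $i$ holds the sums $\sum_{a:\,x_a=1}a^u$ for $1\le u\le2s_i$, and a fresh $(k+i)$-bit fingerprint of $x$.

Bob subtracts his own sums and runs the decoder of Theorem 2.2, obtaining at most one candidate for $x$. If the candidate has the right fingerprint, he accepts it and stops.

### 2.4 Example Run

Suppose the adversary flips $t$ bits of the first raw block and later destroys one reply. A typical run for large $L$ is as follows.

1. Alice sends the masked message. Bob hears no packet and no quiet word, so he only listens.
2. Alice sends the length and the mask. Bob now has a copy with $t$ errors.
3. During Estimate, a reply is destroyed. Alice repeats her request, and Bob repeats his answer. The extra round costs the players a constant multiple of what the adversary spent.
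4. Locate uses about $\phi(L,t)$ raw bits and removes almost all the errors. Finish removes the rest.
5. Alice receives the last "stop" and leaves. In the next round Bob hears a quiet third slot and leaves too.

## 3 Analysis

We fix the adversary's own random bits, so that it is deterministic. There are three kinds of *bad event*. They are defined only for rounds in which Alice has not yet terminated.

1. *Forgery.* Bob decodes a packet that Alice did not send in that slot, or Alice accepts a reply that Bob did not send in that slot.
2. *False silence.* Bob hears a quiet word in slot 3.
3. *False match.* Bob accepts a wrong candidate in Finish.

In the *ideal execution*, a referee cancels each bad event as it occurs. A forged packet becomes $\bot$, a false silence is ignored, and a wrong candidate is rejected. Let $G$ be the event that the referee never intervenes. On $G$, the real and ideal executions coincide. All lemmas in this section concern the ideal execution.

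### 3.1 Correctness and Termination

**Lemma 3.1.** *Bob processes each request exactly once, and Alice receives his answer to it. Both players terminate, Bob outputs $M$, and they never send at the same time.*

*Proof.* While Alice is present, every packet that Bob decodes is her current one, so he sends only when she listens. She ends an exchange only after he has replied to it. By induction, $\beta=\beta'$ between exchanges. Thus the first packet Bob decodes in an exchange is processed, and later ones receive the same answer.

By Lemma 2.4(1), an attempt in round $j$ fails only if the adversary spends more than $\gamma b_j$ flips in that round. Hence every exchange ends. Finish stops at the latest when $s_i$ reaches the number of remaining errors, and the accepted string is then correct. So each $\mathrm{Send}_d$ delivers its argument, and Alice terminates after Bob has fixed his output as $M$.

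From then on, every third slot is silent. To keep Bob past round $j$ costs at least $(b_j-1)/4$ flips in that slot, so he terminates too. ∎

### 3.2 Probability of Failure

**Lemma 3.2.** *The probability that a forgery or a false silence ever occurs is less than $\delta/2$.*

*Proof.* We bound the probability for round $j$ by $10\cdot2^{-\kappa_j}$. Condition on the history up to the start of the attempt or raw block that contains this round.

Suppose the round belongs to a raw block. Throughout the block Alice sends and Bob listens, so the adversary's flips are independent of the mask. The word heard in round $j$ is therefore uniform. Slot 1 decodes to a packet with probability at most $2^{-\kappa_j}$, and slot 3 is quiet with probability at most $2^{-\kappa_j}$. We need no independence between rounds.

Suppose instead that the round is an attempt at an exchange. In any slot in which someone sends, the flips are independent of the fresh random bits used for that slot. By Lemma 2.4(2), the request is turned into a different packet with probability at most $4\cdot2^{-\kappa_j}$. The same bound holds for the reply, if Bob sends one.

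If Bob sends no reply, slot 2 is silent. The word that Alice would hear in that case is determined before she draws $z$. So it carries the nonce $z$ with probability at most $2^{-\kappa_j}$. Finally, slot 3 is quiet with probability at most $2^{-\kappa_j}$.

Summing over the rounds gives $\sum_j10\cdot2^{-\kappa_j}\le\frac\delta4\sum_jj^{-2}<\delta/2$. ∎

**Lemma 3.3.** $\Pr[G]\ge1-\delta$.

*Proof.* Each candidate in Finish is independent of the fingerprint that tests it. One run of Finish thus has a false match with probability at most $\sum_i2^{1-k-i}\le\delta/8$. There are at most three runs. Add the bound of Lemma 3.2. ∎

### 3.3 Cost of Reconciliation

Each run of Reconcile uses fresh random bits, and by Lemma 3.1 its messages arrive correctly. We may therefore fix $x$ and $y$ and analyse it over a noiseless channel. In the next two lemmas $g\ge256$. Call $\tau$ *accurate* if $t\le\tau\le(1+4\epsilon)t$.

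**Lemma 3.4.** *The value $\tau$ is accurate with probability $1-O(\ell^{-3})$, and $\mathbb E[\tau^2]=O(\ell t^2)$. Estimate uses $O(t+\ell)$ protected bits in expectation.*

*Proof.* If $t=0$, Bob stops at once with $\tau=0$. So let $t\ge1$, and imagine that all items are drawn in advance. Let $X_i$ be the number of errors in $S_i$, with mean $\mu_i=t/g^i$. Always $Z_i\le X_i$.

Given $S_i$, fix $\min(X_i,g^2)$ of its errors. In one trial, two of them share a cell with probability at most $g^{-4}$. One of their cells goes undetected with probability at most $2g^{-6}$. Hence
$$\Pr[Z_i<\min(X_i,g^2)]\le(2g^{-4})^{16}=O(\ell^{-4}).$$
By this bound and (2.3), with probability $1-O(\ell^{-3})$ we have both

- $Z_i\ge\min(X_i,g^2)$ for all $i$, and
- $|X_i-\mu_i|\le\mu_i^{3/4}$ for all $i$ with $\mu_i\ge g/2$.

Assume these hold. If $t<g^2$, Bob stops at $i=0$ with $Z_0=t$. Otherwise let $i^*<I$ be the last index with $\mu_{i^*}\ge g/2$. Then $\mu_{i^*}<g^2/2$, so $Z_{i^*}\le2\mu_{i^*}<g^2$. Thus Bob stops at some $i\le i^*$ with $Z_i<g^2$, which forces $Z_i=X_i$. It follows that
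$$|g^iZ_i-t|\le t\mu_i^{-1/4}\le\epsilon t.$$
In both cases $\tau$ is accurate, since $(1+\epsilon)/(1-\epsilon)\le1+4\epsilon$.

On the same event, Bob reads at most $1+\log t/\log g$ items. This is $O(1+t/\ell)$, because $\log t\le\log\ell+2t/\ell$ and $\log g=\Theta(\log\ell)$. Off the event he reads at most $\ell+1$ items. The bound on the expected number of bits follows.

For the second moment, note that $\tau\le2g^iX_i$ at the stopping index, and that $\mathbb E[X_i^2]\le\mu_i^2+\mu_i$. We bound
$$\sum_i\mathbb E\big[g^{2i}X_i^2\cdot\mathbf 1\{\text{Bob reads item }i\}\big].$$
A term with $\mu_i\ge1$ is at most $2t^2$. If $\mu_i<1$, Bob reads item $i$ only if $X_{i-1}\ge2$. This has probability at most $\mu_{i-1}^2=g^2\mu_i^2$, independently of $X_i$. So the term is at most $2g^2t^2\mu_i$, and these terms decrease geometrically. The total is $O(\ell t^2+g^2t^2)=O(\ell t^2)$. ∎

Let $Q'$ be the number of protected bits in Locate, let $R$ be the total length of its bulk messages, and let $t'$ be the number of errors that remain after it. Put
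$$H=Q'+(R-\phi(n,t))^++\ell t'.$$

**Lemma 3.5.** *Always $H=O(\ell(t+\tau+g))$. Given any accurate value of $\tau$, $\mathbb E[H]=O(t+\ell)$.*

*Proof.* We have $Bw\le2(\tau+g)$. By (2.1), and since $\log\ell=O(w)$,
$$r\le w\log(1+K/w)+O(w)=O(g\log\ell). \tag{3.1}$$
The seeds take $O(\ell)$ bits and the counts take $O(B\log w)$ bits, so $Q'=O(\ell+\tau)$. Bob marks at most $w$ bins in each bucket. Hence $R\le Br+Bw\ell$ and $t'\le t+Bw$. This proves the first claim.

Now let $\tau$ be accurate. Call a bucket *good* if

- (a) it has at most $w$ errors,
- (b) they lie in distinct bins, and
- (c) no set of at most $w$ bins passes Bob's test, except possibly the set on which the two parity vectors differ.

In a good bucket, Bob marks exactly the bins that contain an error. If $q>1$, the difference $\sigma_v(x)-\sigma_v(y)$ is the offset of that error in a marked bin, and is zero in every other bin. So Bob corrects a good bucket completely.

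The number $X$ of errors in a given bucket is a sum of 256-wise independent indicators, one for each row, with mean $t/B\le\nu$. By (2.3), (a) fails with probability $O(\ell^{-4})$.

If $q=1$, then (b) always holds. Otherwise, the difference between the addresses of two distinct rows is a uniform nonzero element. They share a bin with probability $(q-1)/(m-1)\le1/K$. Given (a), condition (b) therefore fails with probability at most $w^2/g^{32}=O(1/\ell)$.

Condition (c) fails with probability at most $V(K,w)2^{1-r}\le2/\ell$. In all, a bucket is bad with probability $O(1/\ell)$.

*Remaining errors.* A bad bucket ends with at most $X+w$ errors. By Cauchy–Schwarz,
$$\mathbb E[(X+w)\mathbf 1_{\rm bad}]\le2w\Pr[\text{bad}]+\sqrt{\mathbb E[X^2]\Pr[X>w]}=O(g/\ell).$$
Summing over the buckets gives $\mathbb E[\ell t']=O(Bg)=O(t+g)$.

*Bulk messages.* Accuracy gives
$$Bw\le(\tau+g)(1+g^{-1/4})\le t+O(tg^{-1/4}+g).$$
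Also $\log(1+K/w)=O(\log\ell)$, while $g^{-1/4}\log\ell=O(1)$ and $g\log\ell=O(\ell)$. By (3.1), the first bulk message has length
$$Br\le t\log(1+K/w)+O(t+\ell).$$
If $F$ buckets are bad, the second has length at most $(t+wF)\log q$. Therefore
$$R\le t\log(q+m/w)+O(t+\ell)+wF\ell.$$
The last term has expectation $O(Bw)=O(t+g)$. The first term vanishes if $t=0$. Otherwise use $q\le1+m/w$ and $m/w\le2n/(B\nu)\le2n/t$ to get
$$t\log(q+m/w)\le t\log(1+4n/t)\le\phi(n,t)+2t.$$
This proves the second claim. ∎

For a whole run of Reconcile, let $Q$ be the number of protected bits outside the bulk messages. Define the *slack* of the run to be $Y=Q+(R-\phi(n,t))^+$.

**Lemma 3.6.** *For all $n\ge1$ and all $x,y$, we have $\mathbb E[Y]=O(t+\log(n/\delta))$.*

*Proof.* Item $i$ of Finish has $O(2^ik)$ bits, and Bob stops by the first $i$ with $s_i\ge t'$. So Finish uses $O(k+\ell t')$ bits. If the first two phases are skipped, then $t'=t$ and $\ell=O(1)$, and we are done.

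Otherwise $Y$ is at most the cost of Estimate plus $O(k+H)$. By Lemmas 3.4 and 3.5, it remains only to bound the contribution of inaccurate $\tau$ to $\mathbb E[H]$. By Cauchy–Schwarz, this is at most
$$O(\ell)\cdot\Big((t+g)\,\ell^{-3}+\sqrt{\ell t^2\cdot\ell^{-3}}\Big)=O(t+1).\qquad∎$$

### 3.4 Cost to the Algorithm

**Lemma 3.7.** *Suppose the players perform $O(1)$ Raw, Stream and Fetch operations. Let $W$ be the total length of the arguments of Raw. Let $U$ be the number of protected bits, excluding those in line 4 of Raw. For an absolute constant $C_1$,*
$$N\le W+C_1\big(U+T+\log(N/\delta)\big).$$

*Proof.* There are at most $N$ rounds, so each has length $O(\log(N/\delta))$. A raw block wastes less than one round, and the message in line 4 has $O(\log(N/\delta))$ bits.

The first attempt of an exchange, in round $j$, takes $3C\kappa_j$ steps. The exchange carries at least $\kappa_j$ bits of the self-delimited messages, unless it is the last of its operation. So all first attempts together take $O(U+\log(N/\delta))$ steps.

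A repeated attempt in round $j+1$ takes at most $6b_j$ steps, and follows a round with more than $\gamma b_j$ flips. So all repeated attempts together take $O(T)$ steps.

After Alice leaves, Bob runs for one round. Each further round $j+1$ follows a round with at least $(b_j-1)/4$ flips. These rounds take $O(T+\log(N/\delta))$ steps in total. ∎

The next lemma shows that two levels suffice. A flip in a correction costs the players about $C_1\log\log(L/T)$ steps. Up to an additive constant, this is less than the cost $\log(L/T)$ of a flip in the message.

**Lemma 3.8.** *Suppose that $t_0+t_1+t_2\le T$ and $n_1+n_2\le\phi(L,t_0)+Y_0$, where all the numbers are nonnegative. Then*
$$n_1+n_2+C_1\big(\phi(n_1,t_1)+\phi(n_2,t_2)\big)\le\phi(L,T)+O(T+Y_0).$$

*Proof.* The case $T=0$ is immediate. Otherwise put $\lambda=\log(1+L/T)$. By (2.2) with $z=L/T$,
$$n_1+n_2\le t_0\lambda+2T+Y_0\le T(\lambda+2)+Y_0.$$
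By (2.2) with $z=\lambda+2$, it follows that
$$\phi(n_1,t_1)+\phi(n_2,t_2)\le(t_1+t_2)\log(\lambda+3)+2T+Y_0.$$
Since $C_1\log(\lambda+3)\le\lambda+O(1)$ for all $\lambda\ge0$, the expression in the lemma is at most $(t_0+t_1+t_2)\lambda+O(T+Y_0)$. Finally, $T\lambda=\phi(L,T)$. ∎

**Proof of Theorem 1.1.** Lemmas 3.1 and 3.3 give correctness and termination on $G$, and show that $\Pr[G]\ge1-\delta$.

Consider the ideal execution. Give index 0 to the run of Reconcile on $M$. Give indices 1 and 2 to the runs on its bulk messages, whose lengths are $n_1$ and $n_2$. Let $t_i$ and $Y_i$ be the number of errors and the slack of run $i$, taking all quantities to be zero for a run that does not occur. Put $Y=Y_0+Y_1+Y_2$.

The raw blocks are disjoint and have no silent steps, so $t_0+t_1+t_2\le T$. By the definition of slack,
$$W=L+n_1+n_2,\qquad n_1+n_2\le\phi(L,t_0)+Y_0,\qquad U\le Y+\phi(n_1,t_1)+\phi(n_2,t_2).$$
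Lemmas 3.7 and 3.8 now give
$$N\le L+\phi(L,T)+O\big(T+Y+\log(N/\delta)\big). \tag{3.2}$$
Any fixed multiple of $\log N$ is at most $N/2+O(1)$, and $\phi(L,T)\le2L$. So (3.2) implies $N=O(L+T+Y+\log(1/\delta))$, and hence $\log N=O(\log(L/\delta)+T+Y)$. Substituting this into (3.2) shows that the excess is $O(T+Y+\log(L/\delta))$.

Apply Lemma 3.6 to each run, conditioned on the history at its start. This gives $\mathbb E[Y_0]=O(T+\log(L/\delta))$. Since $n_1,n_2\le2L+Y_0$ and $\log(2L+Y_0)\le\log(2L)+Y_0$, it gives the same bound for $\mathbb E[Y_1]$ and $\mathbb E[Y_2]$. The expected excess of the ideal execution is thus $O(T+\log(L/\delta))$.

The excess is nonnegative and $\Pr[G]\ge1/2$, so conditioning on $G$ at most doubles its expectation. On $G$, the ideal execution is the real one.

All lengths are polynomial in $L$, $T$ and $\log(1/\delta)$. The only exhaustive search is in step 2 of Locate. It examines $V(K,w)=2^{O(g\log\ell)}=n^{o(1)}$ sets in each bucket. So the computation is polynomial. ∎

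**Proof of Theorem 1.3.** Alice performs Raw($M$), and Bob obtains $y$. Let $k=\lceil\log(L/\delta)\rceil+5$. Alice then streams items $i=0,1,\dots$, where item $i$ is a fresh $(2^{i+1}k)$-bit fingerprint of $M$.

Bob orders $\{0,1\}^L$ by distance from $y$. On item $i$ he tests the first $2^{2^ik}$ strings, or all strings if there are fewer. He accepts the first match and stops.

A false match has probability at most $\sum_i2^{1-2^ik}\le\delta/8$. With Lemma 3.2, no bad event occurs with probability at least $1-\delta$. In that case Bob stops with $M$ by the first $i$ for which $2^ik\ge\log V(L,T)$. By (2.1), $U=O(k+\phi(L,T)+T)$. Apply Lemma 3.7 with $W=L$, and remove $\log N$ as in the previous proof. ∎

## 4 Lower Bound

When Bob hears pure noise, he can rarely afford to output anything. Few views therefore lead him to output a message of length $L$. Yet these views must accommodate most pairs of a message and a pattern of at most $T$ flips. We now make this count precise for a fixed algorithm with error probability at most $\delta\le1/32$.

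### 4.1 Bob's View

For $e\in\{0,1\}^n$, define an adversary $A_e$ that acts in step $i\le n$ as follows.

- If a bit is being sent, it flips the bit when $e_i=1$.
- If a silent run begins, it chooses the value $e_i$.
- If a silent run continues, it changes the value when $e_i=1$.

After step $n$ it acts as if $e_i=0$. The number of flips it spends is at most the weight of $e$.

Define the *view* $v\in\{0,1\}^n$ by letting $v_i$ be the bit that Bob hears if he listens in step $i$, and $v_i=e_i$ otherwise. His behaviour through step $n$ is determined by $v$ and his random bits.

**Lemma 4.1.** *For a fixed message and fixed random bits of both players, the map $e\mapsto v$ is a bijection of $\{0,1\}^n$.*

*Proof.* The bits $e_1,\dots,e_{i-1}$ determine the execution before step $i$, and hence what both players do in step $i$. In every case, $v_i$ is the XOR of $e_i$ with a function of these earlier bits. ∎

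Let $p(M')$ be the probability that Bob terminates with output $M'$ when all the bits he hears are independent and uniform. Put $p_L=\sum_{|M'|=L}p(M')$.

**Lemma 4.2.** $\sum_Lp_L\le2\delta$.

*Proof.* Give Alice a message $M$, and use $A_e$ with $e$ uniform in $\{0,1\}^n$. By Lemma 4.1, the view is uniform and independent of Bob's random bits. He outputs a wrong message by step $n$ with probability at most $\delta$. Letting $n\to\infty$ gives $\sum_{M'\ne M}p(M')\le\delta$. Add these inequalities for two different messages $M$. ∎

This proof also applies when Bob knows $L$, and then gives $p_L\le2\delta$.

**Lemma 4.3.** *For all $L$, $T$ and $n$, there are a message of length $L$ and a word $e\in\{0,1\}^n$ of weight at most $T$ such that, against $A_e$,*
$$\Pr[\text{Bob terminates by step }n]\le\delta+\frac{p_L\,2^{n-L}}{V(n,T)}.$$

*Proof.* Choose $M\in\{0,1\}^L$ uniformly, and choose $e$ uniformly among the words of weight at most $T$. For each $M$, the number of views on which Bob outputs $M$ by step $n$ has average at most $2^np(M)$ over his random bits. By Lemma 4.1, once $M$ and the players' random bits are fixed, each view arises from exactly one word $e$. So he outputs the correct message by step $n$ with probability at most
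$$2^{-L}\sum_{|M|=L}\frac{2^np(M)}{V(n,T)}.$$
He terminates without the correct message with probability at most $\delta$. Some choice of $M$ and $e$ does no better than the average. ∎

### 4.2 Number of Steps

**Lemma 4.4.** *Let $\psi=\phi(L,T)+(T-1)/4$. If $n\ge L+\psi+1$, then $\log V(n,T)\ge\psi$.*

*Proof.* For $T=0$ we have $\psi<0$, and there is nothing to prove.

*Case I: $1\le T\le L$.* Here $\phi(L,T)\ge T$, so $n\ge L+T$ and
$$V(n,T)\ge\binom{L+T}T=\prod_{i=1}^T\Big(1+\frac Li\Big).$$
Every factor is at least $1+L/T$. Those with $i\le T/2$ are at least $1+2L/T\ge\frac32(1+L/T)$. Since $\lfloor T/2\rfloor\log\frac32\ge(T-1)/4$, the claim follows.

*Case II: $T>L$.* At least half of the words on $\min(n,2T)$ coordinates have weight at most $T$. Thus $\log V(n,T)\ge\min(n,2T)-1$. We have $n-1\ge\psi$ by assumption, and $2T-1\ge\psi$ because $\phi(L,T)\le T$. ∎

**Proof of Theorem 1.2.** Call $L$ *exceptional* if $p_L>2\delta/\sqrt L$. By Lemma 4.2, fewer than $\sqrt n$ of the lengths $1,\dots,n$ are exceptional.

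For any other $L$, put $\eta=2\delta/\sqrt L$, so that $p_L\le\eta\le1/16$. Let
$$n=\big\lfloor L+\psi+\tfrac12\log(1/\eta)\big\rfloor\ge L+\psi+1.$$
By Lemmas 4.3 and 4.4, there are a message and an adversary making at most $T$ flips for which Bob terminates by step $n$ with probability at most
$$\delta+\eta\,2^{n-L-\psi}\le\delta+\sqrt\eta\le\delta+\sqrt{2\delta}\le2\sqrt\delta.$$
Outside this event $N\ge n+1$, and therefore
$$N>L+\phi(L,T)+\frac T4+\frac14\log L+\frac12\log\frac1\delta-\frac34\ \ge\ L+\phi(L,T)+\frac14\Big(T+\log\frac L\delta\Big).$$
The last inequality uses $\log(1/\delta)\ge5$.

If $L$ is exceptional or known to Bob, take $\eta=2\delta$ instead. The same calculation applies without the term $\frac14\log L$. ∎

## 5 Conclusion

A message of unknown length can be sent against an unknown number of oblivious flips in $L+T\log(1+L/T)+O(T+\log(L/\delta))$ channel steps, in expectation conditioned on an event of probability at least $1-\delta$ on which the algorithm succeeds. For $\delta\le1/32$ and almost all lengths, neither the first two terms nor the order of the third can be improved.

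Several questions remain. The constants hidden in our third term are very large. What is the best coefficient of $T$, and can a practical algorithm approach it? Can the bound of Theorem 1.1 be achieved with probability $1-\delta$ rather than in expectation? Finally, when Bob knows $L$, our bounds leave an additive gap of $O(\log L)$ for very small $T$ and $\log(1/\delta)$. Is that term needed?
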